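\documentclass[12pt,a4paper,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\txi}{\tilde{\boldsymbol{\xi}}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hbw}{\hat{\mathbf{w}}}
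\newcommand{\bOne}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\as}{\stackrel{a.s.}{\rightarrow}}

\title{Is spectral theory needed to find the out-of-sample variance of
high-dimensional portfolios?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodnar, Parolya and Thors\'en found the almost sure limits of the out-of-sample
variance, the out-of-sample relative loss and their empirical versions for the
sample global minimum variance (GMV) portfolio and two shrinkage portfolios, when
the number of assets is proportional to both sample sizes. We give an elementary
and self-contained proof of these results under the same condition of
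$4+\epsilon$ moments. The idea is to delete assets rather than observations. The
inverse sample covariance matrix is then described by nested orthogonal
projections, and the effect of a deletion is given by the Pythagorean theorem. No
resolvent, limiting spectral distribution or eigenvalue bound is used, and the
sample mean needs no separate treatment. The only results quoted are the
inequalities of Burkholder and Bernstein. The proof also shows that the
boundedness conditions on the target portfolio can be dropped for the shrinkage
estimators.
\end{abstract}

{\small\textbf{\textit{Keywords}:} minimum variance portfolio; shrinkage
estimator; high-dimensional covariance matrix; leave-one-out; parameter
uncertainty}

\section{Introduction}\label{sec:intro}

Among the optimal portfolios of \cite{markowitz}, the global minimum variance
(GMV) portfolio is the one that can be built without a forecast of the expected
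returns. It still requires the covariance matrix, and the error in estimating
this matrix does not vanish when the number of assets is comparable to the number
of observations (see, e.g., \cite{elkaroui}, \cite{bps}). The cost of this error
is seen in the risk which the estimated portfolio carries on new data.

Let $\bSigma$ be the positive definite covariance matrix of $p$ asset returns. A
portfolio is a vector $\bw$ with $\bOne^\top\bw=1$. Its out-of-sample variance
and its out-of-sample relative loss are
\begin{equation}\label{VL}
V_{\bw}=\bw^\top\bSigma\bw
\quad\text{and}\quad
L_{\bw}=\frac{V_{\bw}}{V_{GMV}}-1,
\quad\text{where}\quad
V_{GMV}=\frac{1}{\bOne^\top\bSigma^{-1}\bOne}
\end{equation}
is the smallest attainable variance. We write $\bS_n$ for the sample covariance
matrix of the returns $\by_1,\dots,\by_n$, centred at their sample mean and with
divisor $n-1$, and $\bS_{n+1:n+m}$ for that of the next $m$ returns. The first
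sample gives the traditional estimator of the GMV portfolio,
\begin{equation}\label{wS}
\hbw_{n;S}=\frac{\bS_n^{-1}\bOne}{\bOne^\top\bS_n^{-1}\bOne}.
\end{equation}
The second gives the empirical versions of \eqref{VL},
\begin{equation}\label{empVL}
\hat V_{\bw;m}=\bw^\top\bS_{n+1:n+m}\bw
\quad\text{and}\quad
\hat L_{\bw;m}=(1-\tilde c)\,\bOne^\top\bS_{n+1:n+m}^{-1}\bOne\;\hat V_{\bw;m}-1,
\end{equation}
where $\tilde c$ is the limit of $p/m$.

The almost sure behaviour of these four quantities for $p/n\to c\in(0,1)$ was
determined by \cite{bpt}, both for \eqref{wS} and for the shrinkage estimators of
\cite{fm} and \cite{bps}. Their proof takes its main input from Lemma~1.3 of
\cite{bop}: bilinear forms in the inverse of the standardized sample covariance
matrix, and in the square of the inverse, scale as $(1-c)^{-1}$ and $(1-c)^{-3}$.
It also uses Lemma~4 of \cite{rm}, a Sherman--Morrison expansion for the sample
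means, and earlier results on the shrinkage intensity.

The difficulty lies in the two limits just mentioned. For Gaussian and elliptical
returns one can work with the Wishart distribution (see, \cite{os},
\cite{elkaroui}). For general returns the established route goes through random
matrix theory. One finds the limit of bilinear forms of the resolvent (see,
\cite{bmp}, \cite{rm}), keeps the spectrum away from the origin (see, \cite{by}),
passes to the origin and differentiates there, and accounts for the sample mean
(see, \cite{pan}). Local laws give much finer information by longer arguments
(see, e.g., \cite{bekyy}). The short proof of the Marchenko--Pastur theorem by
\cite{yaskov} concerns the eigenvalue distribution, which does not determine these
forms. The averaging step of the resolvent method is itself delicate:
\cite{sd} show that Lemma~4 of \cite{rm} fails in its general leave-one-out form,
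and they establish the convergence for leave-one-out resolvents.

The contribution of this paper is a proof of the four theorems of \cite{bpt} that
uses none of this theory. In outline, let $\bA$ be the Gram matrix of the $p$
centred and standardized return series, and let $\bu$ be a unit vector. We look
for the shortest vector in $\mathbb{R}^n$ whose inner products with these series
are $u_1,\dots,u_p$. Solve this problem without the $j$th series, and let $g_j$ be
the inner product of the solution with the omitted series. We show that
\begin{equation}\label{idea}
(n-p)\bA^{-1}\bu\approx\bu-\bg,\qquad
\bu^\top\bg\approx0,\qquad
|\bg|^2\approx p\,\bu^\top\bA^{-1}\bu .
\end{equation}
The inner product of the first relation with $\bu$ gives the factor $(1-c)^{-1}$,
and its squared length then gives $(1-c)^{-3}$. The solutions obtained by deleting
more and more series are orthogonal projections of one another. This controls the
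dependence among the $g_j$ without any information on the eigenvalues of $\bA$.

Several ingredients are borrowed. The exact identity behind the first relation in
\eqref{idea} is the regression formula for the rows of an inverse covariance
matrix (see, \cite{stevens}), known in interpolation as the leave-one-out formula
of \cite{rippa}. The projection property of leave-one-out interpolators appears in
\cite{ssds}. Distances from one row to the span of the others are a standard way
to study an inverse matrix (see, e.g., \cite{tv}). To sum the leave-one-out terms
we use the repeated halving of \cite{bkz}, which builds on \cite{fv} and was
extended to moment conditions by \cite{yl}. What we add is the observation that
these devices, applied to the assets, yield both limits at once and almost surely.
Everything we need from them is proved below.

Section~\ref{sec:oosv} states the results for the measures \eqref{VL}, and
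Section~\ref{sec:emp} those for their empirical versions. Section~\ref{sec:sum}
is a summary. All proofs are collected in the appendix (Section~\ref{sec:app}).

\section{Out-of-sample variance and relative loss}\label{sec:oosv}

The returns follow the model
\begin{equation}\label{model}
\by_t=\bmu+\bR\bx_t,\qquad \bR\bR^\top=\bSigma,\qquad t=1,\dots,n+m,
\end{equation}
with a nonrandom $p\times p$ matrix $\bR$. The coordinates $x_{jt}$ of the vectors
$\bx_t$ are independent, have mean zero and variance one, and
$\E|x_{jt}|^{4+\epsilon}$ is bounded by a constant for some $\epsilon>0$. This
includes the identically distributed case of \cite{bpt}. The numbers $p$ and $m$
and all parameters depend on $n$, and nothing is assumed about the joint law of
the data for different $n$.

Let $\bb$ be a nonrandom target portfolio. The conditions of \cite{bpt} are:
\begin{description}
\item[(A1)] $\sup_n V_{GMV}<\infty$;
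\item[(A2)] $\sup_n V_{\bb}<\infty$;
\item[(A3)] $\sup_n L_{\bb}<\infty$.
\end{description}

The three estimators under study have the form
\begin{equation}\label{shrink}
\hbw_{n;k}=\hat\alpha_{n;k}\hbw_{n;S}+(1-\hat\alpha_{n;k})\bb,
\qquad k\in\{S,BPS,FM\},
\end{equation}
with $\hat\alpha_{n;S}=1$. Put
$\kappa_n=\bOne^\top\bS_n^{-1}\bOne\;\bb^\top\bS_n\bb$. The intensities of
\cite{bps} and of \cite{fm} are given by
\begin{equation}\label{alphahat}
\begin{split}
1-\hat\alpha_{n;BPS}&=\frac{p/n}{p/n+(1-p/n)\bigl((1-p/n)\kappa_n-1\bigr)},\\
1-\hat\alpha_{n;FM}&=\frac{p-3}{(n-p+2)(\kappa_n-1)}.
\end{split}
\end{equation}
If an estimator is undefined, we set it equal to $\bb$. The proofs show that,
almost surely, this happens for only finitely many $n$. The limits are expressed
through
\begin{equation}\label{alpha}
\alpha_S=1,\qquad
\alpha_{BPS}=\frac{(1-c)L_{\bb}}{c+(1-c)L_{\bb}},\qquad
\alpha_{FM}=\frac{L_{\bb}}{c+L_{\bb}}
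\end{equation}
and
\begin{equation}\label{ell}
\ell_k=\alpha_k^2\frac{c}{1-c}+(1-\alpha_k)^2L_{\bb}.
\end{equation}
In particular, $\ell_S=c/(1-c)$.

\begin{theorem}\label{th1}
Assume \eqref{model} and \textbf{(A1)}, and let $p/n\to c\in(0,1)$. Then, for
$k\in\{S,BPS,FM\}$,
\[
\left|V_{\hbw_{n;k}}-\left(V_{GMV}+\alpha_k^2\frac{c}{1-c}V_{GMV}
+(1-\alpha_k)^2(V_{\bb}-V_{GMV})\right)\right|\as0 .
\]
\end{theorem}

\begin{theorem}\label{th2}
Assume \eqref{model}, and let $p/n\to c\in(0,1)$. Then, for $k\in\{S,BPS,FM\}$,
\[
\left|L_{\hbw_{n;k}}-\ell_k\right|\as0 .
\]
\end{theorem}

These are Theorems 2.1 and 2.2 of \cite{bpt}, where the shrinkage cases are stated
under \textbf{(A2)} and \textbf{(A3)}, respectively, in addition. The expression
subtracted in Theorem~\ref{th1} equals $(1+\ell_k)V_{GMV}$. The ranking
$\ell_{BPS}\le\ell_{FM}\le\ell_S$ found there can be read off \eqref{ell}, which
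is a convex function of the intensity with its minimum at $\alpha_{BPS}$, while
$\alpha_{BPS}\le\alpha_{FM}\le1$.

\section{Empirical out-of-sample variance and relative loss}\label{sec:emp}

The next two statements contain the main results of \cite{bpt}, their Theorems 3.1
and 3.2. They say that the limits are unchanged when the risk is measured on the
second sample.

\begin{theorem}\label{th3}
Assume \eqref{model}, and let $p/n\to c\in(0,1)$ and
$p/m\to\tilde c\in(0,\infty)$. Then,
\begin{enumerate}[(i)]
\item under \textbf{(A1)},
$\bigl|\hat V_{\hbw_{n;k};m}-(1+\ell_k)V_{GMV}\bigr|\as0$ for
$k\in\{S,BPS,FM\}$;
\item under \textbf{(A2)}, $\bigl|\hat V_{\bb;m}-V_{\bb}\bigr|\as0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th4}
Assume \eqref{model}, and let $p/n\to c\in(0,1)$ and $p/m\to\tilde c\in(0,1)$.
Then,
\begin{enumerate}[(i)]
\item $\bigl|\hat L_{\hbw_{n;k};m}-\ell_k\bigr|\as0$ for $k\in\{S,BPS,FM\}$;
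\item under \textbf{(A3)}, $\bigl|\hat L_{\bb;m}-L_{\bb}\bigr|\as0$.
\end{enumerate}
\end{theorem}

Conditions \textbf{(A2)} and \textbf{(A3)} are thus needed only for the target
itself. A poor target does no harm to the shrinkage portfolios, because its weight
$1-\alpha_k$ is at most of order $1/(1+L_{\bb})$.

\section{Summary}\label{sec:sum}

The limits of the out-of-sample variance and relative loss, and of their empirical
versions, follow from two facts. The first is the law of large numbers for the
sample variance of a single portfolio. The second is the approximation
\eqref{idea}, which we derive from orthogonal projections and two classical
inequalities. The sample mean only adds the vector of ones to the span being
projected out, and the invertibility of the sample covariance matrix is obtained
along the way. The argument keeps the moment condition and the almost sure
convergence of the original theorems, and it does not need identically distributed
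coordinates.

\section{Appendix}\label{sec:app}

Put $q=2+\epsilon/2$, so that $q>2$ and $2q=4+\epsilon$. We write $|\cdot|$ for
the Euclidean norm, $\|\cdot\|_s$ for the $L^s$ norm and $I_\Omega$ for the
indicator of an event. Throughout, $n$ is large, and $C$ denotes constants
depending only on $\epsilon$, the moment bound, $c$ and $\tilde c$.

We quote two inequalities. For martingale differences $Z_i$ and $s\ge2$, the
square function inequality of \cite{burkholder}, followed by Minkowski's
inequality, gives
\begin{equation}\label{burk}
\Bigl\|\sum_iZ_i\Bigr\|_s^2\le C_s\sum_i\|Z_i\|_s^2 .
\end{equation}
For independent $Z_i\in[0,\tau]$ whose variances add up to at most $\sigma^2$,
Bernstein's inequality (see, \cite{blm}, Chapter~2) states that, for $x>0$,
\begin{equation}\label{bern}
\Prob\Bigl(\Bigl|\sum_i(Z_i-\E Z_i)\Bigr|>x\Bigr)
\le2\exp\Bigl(-\frac{x^2}{2\sigma^2+2\tau x/3}\Bigr).
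\end{equation}
By \eqref{burk}, if $\bx$ is a row or a column of $(x_{jt})$ and $\btheta$ is
nonrandom, then
\begin{equation}\label{lin}
\|\btheta^\top\bx\|_{2q}\le C|\btheta| .
\end{equation}

Let $\bV_n$ and $\bV_{n+1:n+m}$ be the sample covariance matrices of the $\bx_t$
in the two samples, so that $\bS_n=\bR\bV_n\bR^\top$ and
$\bS_{n+1:n+m}=\bR\bV_{n+1:n+m}\bR^\top$. The two lemmas below are stated for
$\bV_n$. In their proofs, almost sure limits come from the Borel--Cantelli lemma
with probabilities $O(n^{-\gamma})$ for some $\gamma>1$. Since
$m/n\to c/\tilde c>0$, both lemmas therefore hold for $\bV_{n+1:n+m}$ as well,
Lemma~\ref{lem2} with $\tilde c$ in place of $c$ provided that $\tilde c<1$.

\begin{lemma}\label{lem1}
If the unit vector $\btheta$ is independent of $\bx_1,\dots,\bx_n$, then
$\btheta^\top\bV_n\btheta\as1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem1}]
Given $\btheta$, the quadratic form is the sample variance of the independent
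variables $\zeta_t=\btheta^\top\bx_t$, which have mean zero and variance one. By
\eqref{lin} and \eqref{burk}, the averages $n^{-1}\sum_t(\zeta_t^2-1)$ and
$n^{-1}\sum_t\zeta_t$ have $L^q$ norms at most $Cn^{-1/2}$. So each exceeds a fixed
$\delta>0$ in absolute value with probability $O(n^{-q/2})$.
\end{proof}

\begin{lemma}\label{lem2}
Let $\bu$ and $\bv$ be nonrandom unit vectors, and let $p/n\to c\in(0,1)$. Almost
surely, $\bV_n$ is invertible for all large $n$, and
\[
\bv^\top\bV_n^{-1}\bu-(1-c)^{-1}\bv^\top\bu\to0,
\qquad
|\bV_n^{-1}\bu|^2\to(1-c)^{-3}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $\bxi_j=(x_{j1},\dots,x_{jn})^\top$ be the $j$th row of the data, and let
$\txi_j$ be its component orthogonal to $\bOne_n$. Then $\bA=(n-1)\bV_n$ is the
Gram matrix of $\txi_1,\dots,\txi_p$. Put $r=n-p$ and, when $\bA$ is invertible,
$\ba=r\bA^{-1}\bu$. Besides invertibility, we have to prove that
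\begin{equation}\label{goal}
\bv^\top\ba-\bv^\top\bu\as0
\quad\text{and}\quad
|\ba|^2\as(1-c)^{-1}.
\end{equation}

For a set $J\subseteq\{1,\dots,p\}$ of deleted rows, let $H_J$ be the span of the
$\txi_i$ with $i\notin J$. Let $\Omega_J$ be the event that each of these $\txi_i$
has squared distance at least $r/2$ from the span of the other ones. On $\Omega_J$
they are linearly independent, so there is a unique vector
\[
\bh_J\in H_J\quad\text{with}\quad
\bxi_i^\top\bh_J=\txi_i^\top\bh_J=u_i\quad\text{for all }i\notin J .
\]
Off $\Omega_J$, put $\bh_J=\mathbf{0}$. Both $\Omega_J$ and $\bh_J$ depend only on
the rows outside $J$, and $\bh_{\{1,\dots,p\}}=\mathbf{0}$.

If $J\subseteq K$, then $\Omega_J\subseteq\Omega_K$. On $\Omega_J$ the difference
$\bh_J-\bh_K$ is orthogonal to $H_K$, and hence
\begin{equation}\label{pyth}
|\bh_J-\bh_K|^2=|\bh_J|^2-|\bh_K|^2 .
\end{equation}
If $K=J\cup\{j\}$ with $j\notin J$, and $\brho$ is the component of $\txi_j$
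orthogonal to $H_K$, then on $\Omega_J$
\begin{equation}\label{update}
\bh_J=\bh_K+\frac{u_j-\bxi_j^\top\bh_K}{|\brho|^2}\,\brho,
\qquad |\brho|^2\ge r/2,
\end{equation}
because the right-hand side lies in $H_J$ and solves the defining equations. Write
\[
d_j=\operatorname{dist}^2(\txi_j,H_{\{j\}}),\qquad
g_j=\bxi_j^\top\bh_{\{j\}},\qquad
\be=\bu-\bg .
\]
On $\Omega_\emptyset$ we have $\bh_\emptyset=\sum_j(\bA^{-1}\bu)_j\txi_j$.
Comparing the coefficients of $\txi_j$ in \eqref{update} with $J=\emptyset$, and
computing the length of $\bh_\emptyset$, we get
\begin{equation}\label{key}
a_j=\frac{r}{d_j}\,e_j
\quad\text{and}\quad
|\bh_\emptyset|^2=\frac{\bu^\top\ba}{r}.
\end{equation}

\medskip\noindent\emph{Step 1: the distances $d_j$.}
We have $d_j=\bxi_j^\top\bP\bxi_j$, where $\bP=\bP_j$ is the projection onto the
orthogonal complement of $\bOne_n$ and the rows other than $\bxi_j$. It is
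independent of $\bxi_j$, and $\tr\bP\ge r$. Put $\tau=n/\log^2n$, and call row $j$
\emph{heavy} if $x_{jt}^2>\tau$ for some $t$. Then
\[
d_j\ge d_j':=2\sum_tx_{jt}\sum_{s<t}P_{st}x_{js}+\sum_tP_{tt}\min(x_{jt}^2,\tau),
\]
with equality unless row $j$ is heavy.

Condition on $\bP$ and fix $\delta>0$. The first sum over $t$ consists of
martingale differences. By \eqref{burk} and \eqref{lin}, its $L^{2q}$ norm is at
most $C(\sum_{s,t}P_{st}^2)^{1/2}\le C\sqrt n$, so it exceeds $\delta n$ in
absolute value with probability $O(n^{-q})$. The second sum has independent terms
in $[0,\tau]$, variance at most $Cn$ and mean $\tr\bP+O(n/\tau)$. By \eqref{bern},
it differs from its mean by more than $\delta n$ with probability at most
$2\exp(-c_\delta\log^2n)$ for some $c_\delta>0$. The union over $j$ has probability
$O(n^{1-q})$, and so $\max_j|d_j'-\tr\bP_j|/n\as0$.

It follows that, almost surely, $\min_jd_j\ge r/2$ for all large $n$. This is the
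event $\Omega_\emptyset$, on which $\bA$ is invertible and $\tr\bP_j=r$. Hence,
almost surely for large $n$,
\begin{equation}\label{dist}
\max_j|r/d_j-1|\le1
\quad\text{and}\quad
\max_{j\text{ not heavy}}|r/d_j-1|=o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the effect of deleting rows.}
Let $\sigma_J=\bigl\||\bh_J|^2\bigr\|_q$. For $K=J\cup\{j\}$ with $j\notin J$, the
row $\bxi_j$ is independent of $\bh_K$. So \eqref{pyth}, \eqref{update} and
\eqref{lin} give
\begin{equation}\label{onestep}
\bigl\|I_{\Omega_J}(|\bh_J|^2-|\bh_K|^2)\bigr\|_q
\le\frac2r\bigl\|u_j-\bxi_j^\top\bh_K\bigr\|_{2q}^2
\le\frac Cn(u_j^2+\sigma_K).
\end{equation}
In particular, $\sigma_J\le(1+C/n)\sigma_K+Cu_j^2/n$. We start from
$\sigma_{\{1,\dots,p\}}=0$ and restore the rows one at a time. Since $|\bu|=1$ and
$(1+C/n)^p$ is bounded, this yields $\sigma_J\le C/n$ for every $J$. Define
\[
\nu(K)=\sum_{j\in K}\bigl(u_j^2+v_j^2+1/n\bigr),
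\qquad\text{so that}\quad \nu(\{1,\dots,p\})\le3 .
\]
Summing \eqref{onestep} along a chain from $J$ to $K$ and using \eqref{pyth}, we
obtain for all $J\subseteq K$
\begin{equation}\label{stab}
\sigma_J\le\frac Cn
\quad\text{and}\quad
\bigl\|I_{\Omega_J}|\bh_J-\bh_K|^2\bigr\|_q\le\frac{C\nu(K)}{n}.
\end{equation}

\medskip\noindent\emph{Step 3: the vector $\bg$.}
We claim that
\begin{equation}\label{glim}
\bv^\top\bg\as0,\qquad \bu^\top\bg\as0,\qquad
|\bg|^2-p|\bh_\emptyset|^2\as0 .
\end{equation}
Take either $\varphi_j(\bh)=v_j\bxi_j^\top\bh$ for all $j$, or
$\varphi_j(\bh)=(\bxi_j^\top\bh)^2-|\bh|^2$ for all $j$. For nonrandom $\bh$ and
$\bh'$ with $|\bh'|\le|\bh|$, the difference $\varphi_j(\bh)-\varphi_j(\bh')$ has
mean zero and $L^q$ norm at most $C(|v_j|+|\bh|)\,|\bh-\bh'|$. This follows from
\eqref{lin}, in the second case after factoring the difference of squares. For
$J\subseteq K$, put
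\[
D(J,K)=\sum_{j\in J}\bigl(\varphi_j(\bh_J)-\varphi_j(\bh_K)\bigr).
\]
Given the rows outside $J$, the summands are independent and centred, and
$|\bh_K|\le|\bh_J|$ on $\Omega_J$. We apply \eqref{burk} conditionally, then the
Cauchy--Schwarz inequality and \eqref{stab}:
\begin{equation}\label{block}
\|I_{\Omega_J}D(J,K)\|_q
\le C\Bigl\|\sum_{j\in J}(v_j^2+|\bh_J|^2)\Bigr\|_q^{1/2}
\bigl\|I_{\Omega_J}|\bh_J-\bh_K|^2\bigr\|_q^{1/2}
\le\frac{C\nu(K)}{\sqrt n}.
\end{equation}

Now split $\{1,\dots,p\}$ into two halves whose sizes differ by at most one, and
keep halving until only singletons remain. This takes $\lceil\log_2p\rceil$
rounds. Since $\varphi_j(\mathbf{0})=0$, telescoping gives
\[
\sum_j\varphi_j(\bh_{\{j\}})=\sum D(J,K),
\]
where the last sum runs over all sets $K$ that were split and their two halves
$J$. The sets split in one round are disjoint, so their values $\nu(K)$ add up to
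at most $3$. As $\Omega_\emptyset\subseteq\Omega_J$, the bound \eqref{block}
implies the first of the following inequalities, and \eqref{pyth} and \eqref{stab}
imply the second:
\[
\Bigl\|I_{\Omega_\emptyset}\sum_j\varphi_j(\bh_{\{j\}})\Bigr\|_q
\le\frac{C\log n}{\sqrt n},
\qquad
\Bigl\|I_{\Omega_\emptyset}\sum_j\bigl(|\bh_\emptyset|^2-|\bh_{\{j\}}|^2\bigr)\Bigr\|_q
\le\frac Cn .
\]
Because $q>2$ and $\Omega_\emptyset$ occurs for all large $n$, Markov's inequality
shows that both sums tend to zero almost surely. The two choices of $\varphi_j$
give the first and the third limit in \eqref{glim}. The second is the case
$\bv=\bu$.

\medskip\noindent\emph{Step 4: comparison of $\ba$ with $\be$.}
We first check that the heavy rows contribute little to $\be$. Fix $j$ and $t$,
and write $\bh=\bh_{\{j\}}$. Given the other rows and $x_{jt}$, the mean of $e_j^2$
is at most
\[
(u_j-h_tx_{jt})^2+|\bh|^2\le2u_j^2+|\bh|^2+2h_t^2x_{jt}^2 .
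\]
Moreover, $\Prob(x_{jt}^2>\tau)\le C\tau^{-q}$ and
$\E\bigl[x_{jt}^2I_{\{x_{jt}^2>\tau\}}\bigr]\le C\tau^{1-q}\le Cn\tau^{-q}$.
Summing over $t$ and $j$ and using \eqref{stab}, we get
\[
\E\sum_{j\text{ heavy}}e_j^2
\le Cn\tau^{-q}\sum_j\bigl(u_j^2+\E|\bh_{\{j\}}|^2\bigr)
\le Cn^{1-q}\log^{2q}n .
\]
This is summable, so $\sum_{j\text{ heavy}}e_j^2\as0$. By \eqref{key} and
\eqref{dist}, it follows that $|\ba-\be|=o(1+|\be|)$ almost surely.

Together with \eqref{glim} and \eqref{key}, this gives, almost surely,
\begin{align*}
\bu^\top\ba&=1-\bu^\top\bg+o(1+|\be|)=1+o(1+|\be|),\\
|\be|^2&=1-2\bu^\top\bg+|\bg|^2=1+\frac pr\,\bu^\top\ba+o(1)
=\frac nr+o(1+|\be|).
\end{align*}
Hence $|\be|$ stays bounded, $|\be|^2\to(1-c)^{-1}$ and $|\ba-\be|\to0$. Since
$\bv^\top\be-\bv^\top\bu=-\bv^\top\bg\to0$, we obtain \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
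Put $\bu=V_{GMV}^{1/2}\bR^{-1}\bOne$ and $\bz(\bw)=V_{GMV}^{-1/2}\bR^\top\bw$. Then
$|\bu|=1$, and every portfolio satisfies $\bu^\top\bz(\bw)=1$ and
$|\bz(\bw)|^2=1+L_{\bw}$. Therefore
\[
L_{\bw}=|\bz(\bw)-\bu|^2
\quad\text{and}\quad
\bz(\bb)-\bu=\sqrt{L_{\bb}}\,\bv
\]
for a nonrandom unit vector $\bv$ orthogonal to $\bu$. All limits below are almost
sure. Substituting $\bS_n=\bR\bV_n\bR^\top$, we find
\begin{equation}\label{white}
V_{GMV}\,\bOne^\top\bS_n^{-1}\bOne=\bu^\top\bV_n^{-1}\bu
\quad\text{and}\quad
\bz(\hbw_{n;S})=\frac{\bV_n^{-1}\bu}{\bu^\top\bV_n^{-1}\bu}.
\end{equation}
By Lemma~\ref{lem2}, the vector $\bdelta=\bz(\hbw_{n;S})-\bu$ satisfies
\[
|\bdelta|^2\to\frac{(1-c)^{-3}}{(1-c)^{-2}}-1=\frac{c}{1-c}
\quad\text{and}\quad
\bv^\top\bdelta\to0 .
\]

Lemma~\ref{lem1} with $\btheta=\bR^\top\bb/|\bR^\top\bb|$ gives
$\bb^\top\bS_n\bb/V_{\bb}\to1$. By \eqref{white} and Lemma~\ref{lem2}, we then have
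$(1-c)\kappa_n=(1+L_{\bb})(1+o(1))$, and \eqref{alphahat} becomes
\[
1-\hat\alpha_{n;BPS}=\frac{c+o(1)}{c+(1-c)L_{\bb}+o(1+L_{\bb})},
\qquad
1-\hat\alpha_{n;FM}=\frac{c+o(1)}{c+L_{\bb}+o(1+L_{\bb})}.
\]
Both $c+(1-c)L_{\bb}$ and $c+L_{\bb}$ are at least $\min(c,1-c)(1+L_{\bb})$. So,
for each $k$ and whether or not $L_{\bb}$ is bounded,
\[
1-\hat\alpha_{n;k}=(1-\alpha_k)(1+o(1))
\quad\text{and}\quad
0\le1-\alpha_k\le\frac{C}{1+L_{\bb}}.
\]
In particular, $\ell_k$ and $(1-\alpha_k)\sqrt{L_{\bb}}$ are bounded, and
\[
L_{\hbw_{n;k}}
=\Bigl|\hat\alpha_{n;k}\bdelta+(1-\hat\alpha_{n;k})\sqrt{L_{\bb}}\,\bv\Bigr|^2
=\ell_k+o(1).
\]
This is Theorem~\ref{th2}. Theorem~\ref{th1} follows from
$V_{\bw}=(1+L_{\bw})V_{GMV}$ and \textbf{(A1)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\bw$ be $\bb$ or one of the $\hbw_{n;k}$. The unit vector
$\btheta=\bR^\top\bw/|\bR^\top\bw|$ is independent of the second sample, so
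Lemma~\ref{lem1} gives
\begin{equation}\label{ratio}
\hat V_{\bw;m}/V_{\bw}=\btheta^\top\bV_{n+1:n+m}\btheta\as1 .
\end{equation}
In part (i), $V_{\bw}$ is almost surely bounded by Theorem~\ref{th1}, which also
gives its limit. In part (ii), it is bounded by \textbf{(A2)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
For the same portfolios $\bw$, we apply the first identity in \eqref{white} and
Lemma~\ref{lem2} to the second sample. With \eqref{ratio}, this gives
\[
\frac{1+\hat L_{\bw;m}}{1+L_{\bw}}
=(1-\tilde c)\,\bu^\top\bV_{n+1:n+m}^{-1}\bu\;\frac{\hat V_{\bw;m}}{V_{\bw}}\as1 .
\]
In part (i), $L_{\bw}=\ell_k+o(1)$ is almost surely bounded by Theorem~\ref{th2}.
In part (ii), it is bounded by \textbf{(A3)}.
\end{proof}

\end{document}
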